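# NECESSARY AND SUFFICIENT CONDITIONS FOR RATES OF UNIFORM CONVERGENCE OF KERNEL ESTIMATES ON THE LINE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\dots$ are independent observations from an arbitrary distribution function $F$ on the line, and form the kernel estimate
$$f_{n,a}(x)=(na)^{-1}\sum_{i=1}^n k((x-X_i)/a).$$
Schuster [12, Theorem 3.11], completing a result of Nadaraya [11], showed that $f_{n,a_n}$ has the uniform limit $g$ with probability one exactly when $F'=g$ and $g$ is uniformly continuous. His kernels are continuous densities of bounded variation subject to tail conditions. His bandwidths $a_n\to0$ are nonrandom and satisfy $\sum\exp(-cna_n^2)<\infty$ for all $c>0$. For convergence at a prescribed rate he gave only sufficient conditions [12, Theorem 2.5].

Much has been added since. The sharp bandwidth condition $na_n/\log n\to\infty$ is in Bertrand-Retali [2], and consistency for derivatives was characterized by Silverman [14] and Singh [15]. The exact size of the *centered* estimate was found by Stute [16] and by Giné and Guillou [8], and Einmahl and Mason [7] bounded it uniformly in the bandwidth. Converses involving rates were given by Kerkyacharian and Picard [9] for $L^p$ risk, and by Bertin and Rivoirard [1] for uniform risk in Gaussian white noise. They identify the smoothness classes on which specified procedures attain the usual minimax rates.

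We extend Schuster's equivalence to every rate, to derivatives, and to bandwidths that depend on the sample in any way. Fix an integer $r\ge0$. Throughout, $k$ is integrable, $\int k=1$, the functions $k,\dots,k^{(r)}$ are continuous and of bounded variation, and
$$\int(1+|u|)^{1/2}\,|dk^{(r)}(u)|<\infty. \tag{1}$$
We also assume throughout that $k$ is a probability density or is regular. Here $k$ is called *regular of order $m\ge1$* if

- $\int|u|^m|k(u)|\,du<\infty$;
- its moments of orders $1,\dots,m-1$ vanish and its $m$th moment does not;
- its Fourier transform satisfies $\hat k(\xi)\ne1$ for $\xi\ne0$.

A density with finite nonzero mean is regular of order 1, and one with mean zero and finite variance is regular of order 2. Regular kernels may change sign.

Write $\|\cdot\|$ for the supremum norm, $k_a(u)=k(u/a)/a$, $\Delta_tg(x)=g(x+t)-g(x)$, and $\omega_m(g,a)=\sup_{|t|\le a}\|\Delta_t^mg\|$. Let $a_n\to0$ and $b_n\ge1$ be arbitrary, possibly random. Our main result, Theorem 4.2, says that $b_n\|f^{(r)}_{n,a_n}-g\|\to0$ with probability one if and only if $F^{(r+1)}=g$, $g$ is uniformly continuous, and with probability one
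$$b_n\|k_{a_n}*g-g\|\to0,\qquad b_n^2\log n/(na_n^{2r+1})\to0 .$$
For a regular kernel of order $m$ the first of these conditions is equivalent to $b_n\omega_m(g,a_n)\to0$. For every density kernel, even one without moments, it forces $b_n\omega_3(g,a_n)\to0$. Third differences cannot be replaced here by second differences, even within Schuster's class.

The statements about the bias are proved in Section 2. In Section 3 we find the almost sure order of the *total* error for all bandwidths at once. For regular kernels and $na_n/\log n\to\infty$ we also give an explicit sequence to which this error is almost surely asymptotic, assuming of $F$ only that $F^{(r+1)}$ is uniformly continuous.

The upper bounds are of a familiar kind. To our knowledge the new results are Theorems 2.3, 2.4 and 3.6, the lower bound in Theorem 3.4, and the resulting necessity in Theorem 4.2.

**2. The bias as a measure of smoothness.** For bounded continuous $g$ put
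$$\beta_a=k_a*g-g,\qquad B(a)=\|\beta_a\|.$$
By rescaling $g$, it suffices to prove the inequalities of this section for $a=1$. The first lemma is a standard application of the Fourier division method of Shapiro [13]; for inequalities of this type see [6].

**Lemma 2.1.** *Let $k$ be regular of order $m$. There are a constant $C$ and a function $\rho$, depending only on $k$, such that $\rho(\lambda)\to0$ as $\lambda\to1$ and*
$$C^{-1}\omega_m(g,a)\le B(a)\le C\omega_m(g,a),\qquad \|\beta_{\lambda a}-\beta_a\|\le\rho(\lambda)B(a).$$

*Proof.* Taylor's formula with integral remainder gives integrable functions $P_1,\dots,P_m$ with $\hat k(\xi)-1=(i\xi)^j\hat P_j(\xi)$. We have $\hat P_j(0)=0$ for $j<m$ and $\hat P_m(0)\neq0$. Hence
$$H(\xi)=(\hat k(\xi)-1)\Big(1+\frac1{i\xi}\Big)^m=-1+\hat k(\xi)+\sum_{j=1}^m\binom mj\hat P_j(\xi)$$
has no real zero. By Wiener's lemma, a zero-free function of the form $-1+\hat P$, with $P$ integrable, has as its reciprocal the transform of a finite measure. Call this measure $\nu$.

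The function $(e^{it\xi}-1)(1+1/(i\xi))$ is the transform of a measure $\lambda_t$ of total variation at most $2+|t|$. Comparing transforms gives $\Delta_t^mg=\lambda_t^{*m}*\nu*\beta_1$, so $\omega_m(g,1)\le CB(1)$.

There is a $G\in C^m$ with $\|g-G\|+\|G^{(m)}\|\le C_m\omega_m(g,1)$ [5, Chapter 6, Theorem 2.4]. By Taylor's formula again,
$$\beta_\lambda=k_\lambda*(g-G)-(g-G)+\lambda^m(P_m)_\lambda*G^{(m)}.$$
This gives $B(1)\le C\omega_m(g,1)$. It also gives the last assertion, because dilation is continuous in $L^1$. ∎

Without moments this division is not available. We use instead a smoothing property of random walks, familiar from the Ornstein and Mineka couplings [10].

**Lemma 2.2.** *If $k$ is a density, then $\int|\Delta_tk^{*n}|\le Cn^{-1/2}$ for $n\ge1$ and $|t|\le1$, where $C$ depends only on $k$.*

*Proof.* By continuity, $k=pU+(1-p)V$, where $0<p<1$, $U$ is the uniform density on an interval, and $V$ is a density. The density $U^{*j}$ is unimodal, and Fourier inversion shows that its maximum is $O(j^{-1/2})$. So $\Delta_tU^{*j}$, regarded as a measure, has total variation at most $C(j+1)^{-1/2}$ for all $j\ge0$.

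Expand $k^{*n}$ by the binomial theorem. If $J$ is binomial $(n,p)$, we obtain the bound
$$C\,E(J+1)^{-1/2}\le C\{E(J+1)^{-1}\}^{1/2}\le C(pn)^{-1/2}.\qquad∎$$

**Theorem 2.3.** *If $k$ is a density, there is a constant $C$, depending only on $k$, such that $\omega_3(g,a)\le CB(a)$ for all bounded continuous $g$ and all $a>0$.*

*Proof.* Split $k^{*j}$ into three convolution powers of nearly equal order, and apply one difference to each. By Lemma 2.2, $\Delta_t^3k^{*j}$ has total variation at most $C(j+1)^{-3/2}$ for $|t|\le1$. Now apply $\Delta_t^3$ to the identity
$$g=k^{*n}*g-\sum_{j=0}^{n-1}k^{*j}*\beta_1$$
and let $n\to\infty$. This gives $\|\Delta_t^3g\|\le CB(1)\sum_j(j+1)^{-3/2}$. ∎

For a density kernel of finite variance, Lemma 2.1 gives the stronger inequality with $\omega_2$. We show that this can fail as soon as the variance is infinite. A walk with rare long jumps imitates a walk in the plane, and in the plane the Laplacian does not control the individual second derivatives in the uniform norm. The latter fact is classical; see de Leeuw and Mirkil [3].

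**Theorem 2.4.** *There is a smooth symmetric density $k$ with $\int|u|^q(k+|k'|)\,du<\infty$ for all $0\le q<2$, together with a uniformly continuous density $g$ and numbers $h_j\downarrow0$, such that $\omega_2(g,h_j)/B(h_j)\to\infty$.*

Such a kernel satisfies conditions (i)–(iv) of [12, Section 3], with $\delta=3/4$.

*Proof.* Let $\chi$ be smooth, supported in the unit disc, and equal to 1 near the origin. For $0<\epsilon<1$ put
$$H(u,v)=\chi(u,v)(u^2-v^2)\log(u^2+v^2+\epsilon),$$
extended with period $2\pi$ in $u$. Direct differentiation shows that $H_{uu}+H_{vv}$ is bounded uniformly in $\epsilon$, whereas $H_{uu}(0,0)=2\log\epsilon$.

Let $\varphi$ be the standard normal density and let $\delta_x$ be the unit mass at $x$. For rapidly increasing $R_i$ put $p_i=R_i^{-2}\log R_i$ and
$$k^{[j]}=\varphi+\sum_{i\le j}p_i\,\varphi*\big(\tfrac12\delta_{R_i}+\tfrac12\delta_{-R_i}-\delta_0\big),\qquad k=\lim_j k^{[j]}.$$
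If $R_i\ge2^i$ and $\sum p_i<1$, then $k$ is a density with the stated integrability.

Suppose $R_1,\dots,R_{j-1}$ have been chosen, and let $\sigma^2$ be the variance of $k^{[j-1]}$. Fix $H$ with $|H_{uu}(0,0)|>j\sigma^2\|H_{uu}+H_{vv}\|$. For $R=R_j$ set
$$\tau=2\pi\sigma(\log R)^{-1/2},\qquad G_j(x)=H(2\pi x/R,\ \tau x/R).$$
A shift of $x$ by $\pm R$ amounts to a shift of the second argument by $\pm\tau$, and $p_j\tau^2=\sigma^2(2\pi/R)^2$. As $R\to\infty$, Taylor's formula therefore gives, uniformly in $x$,
$$k^{[j-1]}*G_j-G_j=\tfrac12\sigma^2(2\pi/R)^2\{H_{uu}+o(1)\},$$
$$(k^{[j]}-k^{[j-1]})*G_j=\tfrac12\sigma^2(2\pi/R)^2\{H_{vv}+o(1)\},$$
the derivatives being evaluated at $(2\pi x/R,\tau x/R)$. Also
$$G_j(1)-2G_j(0)+G_j(-1)=(2\pi/R)^2\{H_{uu}(0,0)+o(1)\}.$$
Thus for large $R_j$ we have $\omega_2(G_j,1)>j\|k^{[j]}*G_j-G_j\|$. Take the later $R_i$ so large that this strict inequality persists with $k$ in place of $k^{[j]}$.

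Normalize so that $\|G_j\|=1$, and put $w_j=\omega_2(G_j,1)$. Choose $0<c_j<2^{-j}$ with $\sum_{i>j}c_i\le c_jw_j/j$, and let
$$g(x)=\varphi(x)\Big\{1+\sum_jc_jG_j(x/h_j)\Big\}.$$
As $h\to0$, the function $\varphi(x)G_j(x/h)$ has bias at most $\varphi(0)w_j/j+o(1)$ at bandwidth $h$. Its second modulus at $h$ is at least $\varphi(0)w_j-o(1)$. For the sum of the earlier terms both quantities tend to zero. We can therefore choose the $h_j$ successively so that
$$B(h_j)=O(c_jw_j/j),\qquad\omega_2(g,h_j)\ge\{\varphi(0)-O(1/j)\}c_jw_j .$$
Dividing $g$ by its integral finishes the proof. ∎

**3. The size of the uniform error for all bandwidths.** In this section we assume that $F$ has a uniformly continuous $(r+1)$st derivative $g$. Constants may depend on $k$, $r$ and $F$.

The difference $\Delta_1^{r+1}F(x)$ is bounded and is a value of $g$ on $[x,x+r+1]$. So $g$ is bounded, and by the Landau–Kolmogorov inequalities so are the intermediate derivatives. In particular $f=F'$ is bounded, uniformly continuous, and vanishes at infinity. Put
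$$\ell=k^{(r)},\qquad\kappa^2=\int\ell^2,\qquad L=\log n,\qquad s=s_n(a)=\{L/(na^{2r+1})\}^{1/2},$$
$$Z_{n,a}=f^{(r)}_{n,a}-Ef^{(r)}_{n,a},\qquad D_n(a)=\|f_{n,a}^{(r)}-g\|=\|Z_{n,a}+\beta_a\|.$$
The function $\ell$ is integrable and vanishes at infinity, and $0<\kappa<\infty$.

Since $g$ is not a polynomial, $\omega_q(g,a)\ge(a/2)^q\omega_q(g,1)>0$ for $0<a\le1$ and every integer $q\geq1$. By Lemma 2.1 or Theorem 2.3 it follows that $B(a)\ge ca^q$, with $q=m$ or $q=3$. Fix $\gamma=1/(2q+2r+2)$. Then
$$\sup_{n^{-\gamma}\le a\le1}s_n(a)/B(a)\to0. \tag{2}$$
This is why no iterated logarithm will appear, however slowly the bandwidth decreases.

The next two lemmas are routine oscillation bounds in the manner of [14] and [16]. Let $F_n$ be the empirical distribution function, $W_n=n(F_n-F)$, and $W_0=0$.

**Lemma 3.1.** *There are an absolute constant $C$ and events $\Omega_n$, $n\ge2$, with $P(\Omega_n^c)\le2n^{-2}$, on which*
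$$|(W_n-W_{n'})(x)-(W_n-W_{n'})(y)|\le C\{(n-n')|F(x)-F(y)|L\}^{1/2}+CL$$
*for all $x,y$ and all $0\le n'\le n$.*

*Proof.* Pass to the uniform variables $F(X_i)$. For an interval with endpoints in $\{0,1/n,\dots,1\}$ and a fixed $n'<n$, Bernstein's inequality gives the bound outside an event of probability $2n^{-5}$. There are at most $n^3$ such choices. Any other interval lies between two grid intervals, the inner one possibly empty, whose lengths differ by at most $2/n$. This changes only the constant. ∎

By the Borel–Cantelli lemma, with probability one $\Omega_n$ occurs for all large $n$.

Let $\psi$ be continuous, of bounded variation, and zero at infinity. Put $N(\psi)=\int(1+|u|)^{1/2}|d\psi(u)|$ and
$$T_{n,a}\psi(x)=\int\psi((x-y)/a)\,dW_n(y)=\int\{W_n(x-au)-W_n(x)\}\,d\psi(u).$$
Then $Z_{n,a}/s=T_{n,a}\ell/(naL)^{1/2}$. Lemma 3.1 shows that on $\Omega_n$
$$\|T_{n,a}\psi\|\le CN(\psi)(naL)^{1/2}\qquad\text{if }na\ge L. \tag{3}$$

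**Lemma 3.2.** *There is a constant $C_0$ such that the following hold on $\Omega_n$.*

*(a) $\|Z_{n,a}\|\le C_0s$ if $na\ge L$.*

*(b) Let $0<\theta\le1/2$ and $na\ge L/\theta$. If $|x-x'|\le\theta a$, $|a-a'|\le\theta a$ and $(1-\theta)n\le n'\le n$, then $|Z_{n,a}(x)-Z_{n',a'}(x')|\le C_0\theta^{1/2}s$.*

*(c) For each $\epsilon>0$ there are $\eta,A,a_0>0$, not depending on $n$, such that $|Z_{n,a}(x)|\le\epsilon s$ whenever $f(x)\le2\eta$ and $AL/n\le a\le a_0$.*

*Proof.* Part (a) is (3).

For (b), write $T_{n,a}\ell(x)=\int W_n(x-au)\,d\ell(u)$. Replacing $(x,a)$ by $(x',a')$ moves the argument by at most $\theta a(1+|u|)$. Replacing $n$ by $n'$ removes at most $\theta n$ observations. Since $L\le(\theta naL)^{1/2}$, Lemma 3.1 bounds each change by $CN(\ell)(\theta naL)^{1/2}$. The normalization $na^{r+1}$ changes by a factor $1+O(\theta)$, which is covered by (a).

For (c), use $|F(x-au)-F(x)|\le a|u|\{f(x)+\omega_1(f,a|u|)\}$ to get
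$$|Z_{n,a}(x)|/s\le Cf(x)^{1/2}+CA^{-1/2}+C\int\{|u|\,\omega_1(f,a|u|)\}^{1/2}|d\ell(u)|.$$
The integral tends to zero with $a$, by (1) and dominated convergence. ∎

To rule out cancellation between $Z_{n,a}$ and the bias, we need large values of $Z_{n,a}$ with prescribed signs. The tool is Poissonization, as is usual for laws of the logarithm.

**Lemma 3.3.** *Given $\epsilon,\eta,M>0$, there are $A,a_0,c>0$ with the following property for all large $n$ and $AL/n\le a\le a_0$. For $i$ in a finite set of integers, let nonrandom $y_i,t_i,\sigma_i$ satisfy $|y_i-ia|\le2a$, $f(y_i)\ge\eta$, $\epsilon\le t_i\le M$ and $\sigma_i=\pm1$. Then*
$$P\big(\Omega_n\cap\{\sigma_iZ_{n,a}(y_i)<(t_i-\epsilon)s\text{ for all }i\}\big)\le3n^{1/2}\exp\Big\{-c\sum_in^{-t_i^2/(2\kappa^2f(y_i))}\Big\}.$$

*Proof.* Let $\psi$ be $\ell$ times the trapezoidal function that equals 1 on $[-R,R]$ and 0 outside $[-2R,2R]$. By (1), $|u|^{1/2}\ell(u)\to0$ at infinity. Hence $N(\ell-\psi)\to0$ and $v=\int\psi^2\to\kappa^2$ as $R\to\infty$. Using (3), fix $R$ so large that
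$$\|T_{n,a}(\ell-\psi)\|\le\tfrac12\epsilon(naL)^{1/2}\ \text{ on }\Omega_n,\qquad \frac{(t-\epsilon/2)^2}{v}\le\frac{t^2-\epsilon^2/2}{\kappa^2}\ \text{ for }\epsilon\le t\le M .$$
The event in the lemma then implies that $Y_i=\sigma_iT_{n,a}\psi(y_i)/(naL)^{1/2}<t_i-\epsilon/2$ for all $i$.

Replace the sample by a Poisson process of intensity $nf$, keeping the same centering. This process has exactly $n$ points with probability at least $1/(3n^{1/2})$, which accounts for the factor $3n^{1/2}$. In the Poisson model, for fixed real $\lambda$,
$$L^{-1}\log Ee^{L\lambda Y_i}=\frac{na}L\int\{e^{z(u)}-1-z(u)\}f(y_i-au)\,du,\qquad z(u)=\lambda\sigma_i\Big(\frac L{na}\Big)^{1/2}\psi(u).$$
As $n\to\infty$, $a\to0$ and $na/L\to\infty$, this equals $\lambda^2vf(y_i)/2+o(1)$, uniformly in $y_i$. The Gärtner–Ellis theorem [4, Theorem 2.3.6] gives
$$P(Y_i\ge t)=n^{-t^2/(2vf(y_i))+o(1)}.$$
This holds uniformly for $\epsilon/2\le t\le M$ and $f(y_i)\ge\eta$, as one sees by passing to subsequences on which $t$ and $f(y_i)$ converge. So for suitable $A,a_0$ and large $n$,
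$$P(Y_i\ge t_i-\epsilon/2)\ge n^{-t_i^2/(2\kappa^2f(y_i))}.$$

Fix an integer $J>4R+4$. The $Y_i$ with $i$ in one residue class modulo $J$ are independent. Some class carries at least a fraction $1/J$ of the sum in the lemma, and the result follows with $c=1/J$. ∎

**Theorem 3.4.** *There are constants $c,C>0$ such that with probability one, for all large $n$ and simultaneously for all $0<a\le1$,*
$$c\min\{1,B(a)+s_n(a)\}\le\min\{1,D_n(a)\}\le C\min\{1,B(a)+s_n(a)\}.$$

*Proof.* By Lemma 3.2(a),
$$|D_n(a)-B(a)|\le C_0s\qquad\text{if }na\ge L. \tag{4}$$
Since $s\ge1$ when $na<L$, this proves the upper bound. Together with (2) it proves the lower bound for $a\ge n^{-\gamma}$.

*The range $AL/n\le a\le n^{-\gamma}$.* Take an interval on which $f\ge\eta>0$. If $a\le2n^{-\gamma}$, it contains at least $cn^\gamma$ points $y_i=ia$. Apply Lemma 3.3 with $t_i=2\epsilon=\kappa(\gamma\eta)^{1/2}$, and with signs such that $\sigma_i\beta_a(y_i)\ge0$. Outside a part of $\Omega_n$ of probability at most $3n^{1/2}\exp(-cn^{\gamma/2})$, both $D_n(a)$ and $\|Z_{n,a}\|$ are at least $\epsilon s$. With probability one this therefore holds, for large $n$, at all multiples of $n^{-3}$ in $[AL/n,2n^{-\gamma}]$.

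Now let $a\ge L/n$ and $|a-a'|\le n^{-3}$. From $k_a*g(x)=a^{-r-1}\int F(x-au)\,d\ell(u)$ and $|F(x)-F(y)|\le C|x-y|^{1/2}$ we get
$$\|\beta_a-\beta_{a'}\|\le Ca^{-r-1}n^{-3/2}=o(s).$$
Lemma 3.2(b) gives $\|Z_{n,a}-Z_{n,a'}\|\le C_0A^{-1/2}s$ when $a\ge AL/n$. Enlarging $A$, we conclude with $c_1=\epsilon/2$ that for large $n$
$$D_n(a)\ge c_1s,\qquad\|Z_{n,a}\|\ge c_1s\qquad(AL/n\le a\le n^{-\gamma}). \tag{5}$$
By (4) and (5), $D_n(a)\ge c\{B(a)+s\}$ in this range.

*The range $a<AL/n$.* Let $K=\int|k|$. Choose $\theta\le1/2$ with $C_0K\theta^{1/2}\le c_1/4$. Then choose $A'\ge\max(A,1/\theta)$ with $2C_0\int_{|u|>\theta A'/A}|k|\le c_1/4$, and put $h=A'L/n$. Parts (a) and (b) of Lemma 3.2 give
$$\|k_a*Z_{n,h}-Z_{n,h}\|\le c_1s_n(h)/2 .$$
Since convolutions commute,
$$k_h*(f_{n,a}^{(r)}-g)=k_a*Z_{n,h}+k_h*\beta_a .$$
By (5), $KD_n(a)\ge c_1s_n(h)/2-KB(a)$. Here $s_n(h)\ge(A')^{-1/2}$, while $B(a)\to0$ uniformly in this range. So $D_n(a)$ is bounded below by a positive constant. ∎

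We now identify the error up to a factor $1+o(1)$. Let $\beta_a^*(x)=\max_{|y-x|\le a}|\beta_a(y)|$, and for $t\ge B(a)$ put
$$\Phi(t)=\int\exp\Big\{-\frac{na^{2r+1}(t-\beta_a^*(x))^2}{2\kappa^2f(x)}\Big\}\,dF(x).$$
This function is continuous and decreases to zero. Define the nonrandom number
$$e_n(a)=\min\{t\ge B(a):\Phi(t)\le a\}.$$
Bounding $f$ by $\|f\|$ and $\beta_a^*$ by $B(a)$ gives
$$B(a)\le e_n(a)\le B(a)+Cs\qquad(1/n\le a\le1). \tag{6}$$
Restricting the integral to a set $\{f\ge\eta\}$ of probability at least $1/2$ gives $e_n(a)\ge cs$ for $a\le n^{-\gamma}$ and large $n$. Hence
$$e_n(a)\ge c\{B(a)+s\}\qquad(a\le n^{-\gamma}). \tag{7}$$

**Lemma 3.5.** *For each $\epsilon>0$ there are $A,\delta>0$ such that, for large $n$ and $AL/n\le a\le n^{-\gamma}$,*
$$P\big(\Omega_n\cap\{|D_n(a)-e_n(a)|>4\epsilon s\}\big)\le n^{-\delta}.$$

*Proof.* Drop $n$ and $a$ from the notation, and put
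$$t(x)=(e-\beta^*(x))/s\ge0,\qquad p(x)=n^{-t(x)^2/(2\kappa^2f(x))}.$$
Thus $\int p\,dF=\Phi(e)\le a$. Fix the following constants:

- $M>C_0$ with $M^2\ge2\kappa^2\|f\|$;
- $\eta\le\epsilon^2/(4\kappa^2)$ as in Lemma 3.2(c);
- $\theta\le1/2$ with $C_0\theta^{1/2}\le\epsilon$.

The constant $A$ will be taken large in terms of these, and $\delta>0$ may decrease from line to line. Bernstein's inequality gives, uniformly in $x$ and $0<t\le M$,
$$P(|Z(x)|>ts)\le2\exp\Big\{-\frac{t^2L}{2\kappa^2f(x)+o(1)+CMA^{-1/2}}\Big\}. \tag{8}$$
For $t>M$ the event is disjoint from $\Omega_n$.

*Upper deviation.* On $\Omega_n$ we have $|Z+\beta|\le e+\epsilon s$ wherever $f\le2\eta$. Divide the line into closed intervals of length $\theta a$, and consider those intervals $I$ that meet $\{f>2\eta\}$. For large $n$ we have $f\ge\eta$ on each of them. Let $x_I$ minimize $p$ on $I$. Then $\sum_Ip(x_I)\le1/(\eta\theta)$. By (8), for large $A$,
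$$P\big(\Omega_n\cap\{|Z(x_I)|>(t(x_I)+\epsilon)s\}\big)\le2n^{-\delta}p(x_I).$$
These probabilities have sum $O(n^{-\delta})$. If $\Omega_n$ occurs and none of these events does, Lemma 3.2(b) gives, for $x\in I$,
$$|Z(x)+\beta(x)|\le(t(x_I)+2\epsilon)s+\beta^*(x_I)=e+2\epsilon s .$$

*Lower deviation.* Suppose first that $e\le B+2\epsilon s$. Choose $y$ with $|\beta(y)|\ge B-\epsilon s$. Then $D\ge e-4\epsilon s$ unless $|Z(y)|>\epsilon s$, and (8) applies.

Suppose next that $e>B+2\epsilon s$. Then $\Phi(e)=a$ and $t(x)>2\epsilon$ everywhere. With $\delta_1=\epsilon^2/(2\kappa^2\|f\|)$,
$$p_1(x):=n^{-(t(x)-\epsilon)^2/(2\kappa^2f(x))}\ge n^{\delta_1}p(x).$$
Outside the compact set $S=\{f\ge2\eta,\ t-\epsilon\le M\}$ we have $p_1\le1/n\le a$. Therefore $\int_Sp_1\,dF\ge(n^{\delta_1}-1)a$.

For each $i$ such that $S\cap[ia,(i+1)a]$ is nonempty, let $x_i$ maximize $p_1$ on this set. Then
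$$\sum_ip_1(x_i)\ge(n^{\delta_1}-1)/\|f\|.$$
Choose $y_i$ and $\sigma_i$ with $|y_i-x_i|\le a$ and $\sigma_i\beta(y_i)=\beta^*(x_i)$. By uniform continuity, replacing $f(x_i)$ by $f(y_i)$ changes each term of the sum by a factor $n^{o(1)}$, uniformly in $i$.

Apply Lemma 3.3 with $t_i=t(x_i)-\epsilon$. Outside a part of $\Omega_n$ of probability at most $3n^{1/2}\exp(-n^{\delta_1/2})$, some $i$ satisfies $\sigma_iZ(y_i)\ge(t(x_i)-2\epsilon)s$. Then $D\ge e-2\epsilon s$. ∎

**Theorem 3.6.** *Let $F^{(r+1)}=g$ be uniformly continuous. For every nonrandom sequence $a_n\in(0,1]$ with $na_n/\log n\to\infty$,*
$$\|f^{(r)}_{n,a_n}-g\|\,/\,e_n(a_n)\to1$$
*in probability. If $k$ is regular, there is a single event of probability one on which this limit holds for all such sequences, and hence also for sequences chosen from the data.*

*Proof.* For $a\ge n^{-\gamma}$, relations (2), (4) and (6) show that the ratio tends to 1 uniformly, with probability one. For smaller $a$ the first assertion follows from Lemma 3.5 and (7).

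Let $k$ be regular and fix $0<\epsilon<1$. Divide the pairs $z=(n,a)$ with $AL/n\le a\le n^{-\gamma}$ into cells
$$(1+\theta)^i\le n<(1+\theta)^{i+1},\qquad(1+\theta)^{-j-1}<a\le(1+\theta)^{-j}.$$
Write $D(z)$ and $e(z)$ for $D_n(a)$ and $e_n(a)$. Take $\theta$ small, and then $A\ge1/\theta$ large enough for Lemma 3.5. By Lemma 2.1, Lemma 3.2(b) and (7), with probability one
$$|D(z)-D(z')|\le\epsilon e(z') \tag{9}$$
for all $z,z'$ in a common cell, once $i$ is large.

In each nonempty cell choose nonrandom points $z_-$ and $z_+$ with $e(z_-)\le(1+\epsilon)\inf e$ and $e(z_+)\ge(1-\epsilon)\sup e$, the bounds being taken over the cell. There are $O(i)$ cells for each $i$, and $\sum_i i(1+\theta)^{-i\delta}<\infty$. By Lemma 3.5, (7) and the Borel–Cantelli lemma, with probability one $|D(z_\pm)/e(z_\pm)-1|\le C\epsilon$ for large $i$. The constant $C$ does not depend on $\epsilon$.

Apply (9) with $z'=z_-$ for an upper bound and with $z'=z_+$ for a lower bound. This gives $|D(z)/e(z)-1|\le C'\epsilon$ throughout the cell. Every sequence in the theorem eventually exceeds $AL/n$, so it remains to let $\epsilon\to0$ through a countable set. ∎

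When the bias is negligible, $e_n(a)$ reduces to the familiar quantity $\kappa\{2\|f\|\log(1/a)/(na^{2r+1})\}^{1/2}$ of the law of the logarithm [8], [16]. Theorem 3.6 also covers bandwidths at which bias and random error have the same order, and it requires no expansion of the bias.

**4. A necessary and sufficient condition for uniform convergence at a given rate.** We return to an arbitrary distribution function $F$ and an arbitrary real function $g$. The first lemma is the qualitative converse of [12] and [15], in a form that allows random bandwidths.

**Lemma 4.1.** *Fix an outcome for which $F_n\to F$ uniformly. If $a_n\to0$ and $\|f_{n,a_n}^{(r)}-g\|\to0$ along a subsequence, then $g$ is uniformly continuous and $F^{(r+1)}=g$ everywhere.*

*Proof.* Each estimate is continuous and vanishes at infinity, so the same is true of $g$. For smooth $\psi$ of compact support, along the subsequence,
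$$\int\psi f^{(r)}_{n,a_n}=(-1)^r\iint\psi^{(r)}(y+a_nu)k(u)\,du\,dF_n(y)\to(-1)^r\int\psi^{(r)}dF,$$
because the inner integral tends to $\psi^{(r)}(y)$ uniformly. Hence $F^{(r+1)}=g$ in the sense of distributions. So $F$ agrees almost everywhere with a function of class $C^{r+1}$ whose last derivative is $g$. By right continuity it agrees with that function everywhere. ∎

**Theorem 4.2.** *Let $k$ satisfy the assumptions of Section 1. Let $a_n>0$ and $b_n\ge1$ be any random variables with $a_n\to0$ almost surely. In order that*
$$b_n\sup_x|f^{(r)}_{n,a_n}(x)-g(x)|\to0\quad\text{with probability one}, \tag{10}$$
*it is necessary and sufficient that the following three conditions hold:*

*(A) $g$ is uniformly continuous and $F^{(r+1)}=g$ everywhere;*

*(B) $b_n\|k_{a_n}*g-g\|\to0$ with probability one;*

*(C) $b_n^2\log n/(na_n^{2r+1})\to0$ with probability one.*

*If $k$ is regular of order $m$, then (B) may be replaced by the almost sure condition $b_n\omega_m(g,a_n)\to0$. If $k$ is a density, then (10) implies $b_n\omega_3(g,a_n)\to0$ almost surely, and in general $\omega_3$ cannot be replaced by $\omega_2$. For nonrandom $a_n$ and $b_n$, (10) is equivalent to the same convergence in probability.*

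*Proof.* By the Glivenko–Cantelli theorem and Lemma 4.1, (10) implies (A). So does convergence in probability, on passing to an almost surely convergent subsequence. We may therefore assume (A).

Since $b_n\ge1$, a nonnegative sequence $x_n$ satisfies $b_nx_n\to0$ exactly when $b_n\min(1,x_n)\to0$. By Theorem 3.4, outside one null set, $b_nD_n(a_n)\to0$ holds exactly when $b_n\{B(a_n)+s_n(a_n)\}\to0$. This proves the equivalence. If $a_n$ and $b_n$ are nonrandom, so is the latter sequence, and the lower bound in Theorem 3.4 shows that convergence in probability already forces it to zero. The assertions about $\omega_m$ and $\omega_3$ follow from Lemma 2.1 and Theorem 2.3.

Finally, take $r=0$, take $k,g,h_j$ from Theorem 2.4, and let $F$ have density $g$. Let $a_n$ run through the $h_j$ so slowly that $s_n(a_n)\le B(a_n)$ for large $n$, and put $b_n=\max\{1,1/\omega_2(g,a_n)\}$. Then (A), (B) and (C) hold, but $b_n\omega_2(g,a_n)\to1$. ∎

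Theorem 3.11 of [12] is contained in the case $r=0$, $b_n=1$. Indeed, condition (iii) there implies (1), the bandwidth assumption there implies (C), and (B) follows from (A).

Because Theorem 3.4 holds for all bandwidths at once, it also applies to a bandwidth chosen with knowledge of both the sample and $F$.

**Corollary 4.3.** *Assume (A) and let $\alpha>0$. If $k$ is regular of order $m$, then*
$$\inf_{0<a\le1}\|f_{n,a}^{(r)}-g\|=O\big((\log n/n)^{\alpha/(2\alpha+2r+1)}\big)\quad\text{with probability one}$$
*if and only if $\omega_m(g,t)=O(t^\alpha)$ as $t\to0$. If $k$ is a density, this rate implies $\omega_3(g,t)=O(t^\alpha)$.*

*Proof.* Put $\tau_n=(\log n/n)^{1/(2\alpha+2r+1)}$, so that $s_n(\tau_n)=\tau_n^\alpha$. For sufficiency take $a=\tau_n$ in Theorem 3.4 and use Lemma 2.1.

Conversely, Theorem 3.4 yields bandwidths $a_n$ with $B(a_n)+s_n(a_n)=O(\tau_n^\alpha)$. Hence $a_n\ge c\tau_n$ for some $c>0$. By Lemma 2.1 or Theorem 2.3, the relevant modulus at $c\tau_n$ is $O(\tau_n^\alpha)$. The modulus is monotone and $\tau_{n+1}/\tau_n\to1$, so the bound holds for all small $t$. ∎
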